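# Emergence of syntax in the sentences of the normalized Random Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the observable sentences of the Random Language Model with normalized weights (model P) differ from noise. The sentence length tends to infinity first, and then the number $N$ of hidden symbols, at fixed rescaled temperature $x$. When the lexicon size $T$ is a power of $N$, at fixed rescaled surface temperature, there is an all-or-nothing transition at an explicit $x_*\in(1/8,1/4]$. Above it, sentences are polynomially close to independent words in relative entropy per word. Below it, the entropy per word of the parse, given the sentence, is polynomially small. When $T$ is fixed, the limiting entropy rate is continuous in $x$, and equals $\log T$ exactly from a threshold $x_c<1/8$ upwards. This threshold is positive if the words are sufficiently informative. We find its large-$T$ asymptotics, and the entropy near it, by a reduction to parking on trees. In this model, the freezing of rule weights at $x=1/8$ is thus neither necessary nor sufficient for sentences to carry information.

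---

The Random Language Model (RLM) of De Giuli [1] is an ensemble of context-free grammars with lognormal weights. It was introduced to ask when a typical grammar produces something other than noise. In simulations, the entropy of the sentences falls once the deep temperature $\tilde\epsilon_d$ is low enough.

The theory developed since then mainly concerns the hidden derivations. In [2] their partition function was computed in the replica-symmetric *ansatz*, and it was argued that languages carry information only when this symmetry is broken. Whether there is a sharp transition was debated in [3, 4]. Recently Giorlandino, De Giuli and Goldt [5, 6] studied the limit $N\to\infty$ at fixed $x=\tilde\epsilon_d\log N$. They found changes in local fluctuations at $x=1$ and $x=1/2$. Within a semi-annealed approximation, they located the passage to structured text at $x=1/8$, where the rule weights freeze as in the Random Energy Model [7].

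A listener, however, receives only the words. The entropy of a sentence is that of its derivation minus its ambiguity, and the ambiguity involves a sum over all parses. In [5, 6] the sentence entropy is identified with the derivation entropy for a deterministic surface layer, which presupposes that the grammar is unambiguous. A crossover in ambiguity has been studied for a different, layered ensemble [8]. To our knowledge, neither the entropy rate nor the ambiguity of RLM sentences has been determined.

In this work we treat the sentences directly and rigorously, for the normalized version of the RLM, called model P in [1, 6]. The grammar is quenched and the sentence is infinitely long, so every rule is reused infinitely often. We will see that the sentences have their own transition. It lies above $x=1/8$ for a lexicon polynomial in $N$, and below $x=1/8$ for a fixed lexicon. The unnormalized model W, which is the subject of [2], is not treated here.

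| Symbol | Definition |
|---|---|
| $N$, $T$ | numbers of hidden symbols and of words |
| $M_{abc}$, $O_{aB}$ | probabilities of the rules $a\to bc$ and $a\to B$ |
| $\mathcal T,\sigma,o$ | tree, hidden symbols, words |
| $x$, $y$ | $\tilde\epsilon_d\log N$ and $\tilde\epsilon_s\log T$ |
| $H_s$, $H_1$ | entropy rate of sentences, entropy of word frequencies |
| $J$, $A$ | information about the tree, and ambiguity, per word |
| $\langle\cdot\rangle$, $\mathbb E$ | average at fixed grammar, average including the grammar |

*Table 1. Commonly used symbols. Logarithms are natural.*

## 1. Entropies and main results

Let $\xi_{abc}$ and $\eta_{aB}$ be independent centred Gaussians, with variances $1/(2\tilde\epsilon_d)$ and $1/(2\tilde\epsilon_s)$. The grammar is

$$M_{abc}=\frac{e^{\xi_{abc}}}{\sum_{b',c'}e^{\xi_{ab'c'}}},\qquad O_{aB}=\frac{e^{\eta_{aB}}}{\sum_{B'}e^{\eta_{aB'}}}.$$

Its rows $M_a$ and $O_a$ are independent, and each is exchangeable in its entries.

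To generate a sentence of length $\ell$, draw $\mathcal T$ uniformly among planar binary trees with $\ell$ leaves. This is the branching process of [1, 2] conditioned on its length. Put the symbol $1$ at the root, apply $M$ at each branch, and apply $O$ at each leaf.

Let $\mu$ be the stationary law of the positive stochastic matrix $Q_{ab}=\frac12\sum_c(M_{abc}+M_{acb})$. It depends only on $M$. For a fixed grammar, with $H$ the Shannon entropy, define

$$H_s=\lim_{\ell\to\infty}\frac{H(o)}\ell,\qquad H_{s|\mathcal T}=\lim_{\ell\to\infty}\frac{H(o|\mathcal T)}\ell,\qquad A=\lim_{\ell\to\infty}\frac{H(\mathcal T,\sigma|o)}\ell .$$

These limits exist by Lemma 1 below. Let $H_1$ be the entropy of the word frequencies $\sum_a\mu_aO_{aB}$. Then $H_{s|\mathcal T}\le H_s\le H_1\le\log T$, and the differences have direct meanings:

- $\log T-H_s$ is the relative entropy per word from uniform noise.
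- $H_1-H_s$ is the relative entropy per word from independent words with the same frequencies.
- $J=H_s-H_{s|\mathcal T}\in[0,\log4]$ is the mutual information per word between the sentence and its tree.

We write w.h.p. for "with probability tending to one over the grammar as $N\to\infty$".

**Theorem 1 (large lexicon).** *Fix $x,y,t\in(0,\infty)$ and let $T=N^{t+o(1)}$. Set*

$$d=\Big(2-\frac1{4x}\Big)_+,\qquad s=t\Big(1-\frac1{4y}\Big)_+,\qquad \iota=\min(1,t-s),\qquad x_*=\frac1{8-4\iota}.$$

*If $x\ne x_*$, there is $\delta>0$ such that the following hold.*

1. *If $x>x_*$, then w.h.p. $J\le N^{-\delta}$ and $H_1-H_s\le N^{-\delta}$. If also $t-s<1$, then w.h.p. $\log T-H_s\le N^{-\delta}$.*
2. *If $x<x_*$, then w.h.p. $A\le N^{-\delta}$, and hence $J\ge\log4-N^{-\delta}$.*
3. *In both cases, $H_s/\log N\to\min(t,\ s+1,\ s+d)$ in probability.*

The three terms of the minimum are three phases: noise, independent words with nontrivial frequencies, and parsable syntax. The condition $x<x_*$ is equivalent to $d<\iota$. Informally, a word supplies $\iota\log N$ nats about its hidden symbol, and each branch consumes $d\log N$ nats. There is one branch per word, so information accumulates towards the root when $d<\iota$.

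For a fixed lexicon, put $m=\min(1,\sqrt{8x})$ and $I=\log T-\mathbb EH(O_1)$.

**Theorem 2 (fixed lexicon).** *Fix $T\ge2$, $\tilde\epsilon_s>0$ and $x>0$. As $N\to\infty$, $\log T-H_s$ converges in probability to a constant $\Phi(m)$. The function $\Phi$ is continuous and nonincreasing on $(0,1]$. There is $m_c\in[0,T/(T+1)]$ such that $\Phi(m)>0$ if and only if $m<m_c$. If $I>\log4$, then $m_c>0$.*

The threshold is therefore $x_c=m_c^2/8<1/8$.

**Theorem 3 (critical point).** *In Theorem 2, let $T\to\infty$ at fixed $y\in(0,\infty)$, after the limit $N\to\infty$. Then*

$$(1-m_c)\,I\to u_c=\sqrt3-1 .$$

*If $m$ varies so that $(1-m)I\to u\in(0,\infty)$, then $(1-m)\Phi(m)\to F(u)$, where*

$$F(u)=u-1+\sup_{0<\theta\le1}\frac{(1-\theta)(e^{-\theta u}-1+\theta)}{\theta}.$$

*The function $F$ vanishes exactly for $u\le u_c$, and $F(u)\sim\frac94(u-u_c)^2$ as $u\downarrow u_c$.*

Comparing the entropy of derivations with $\log T$ would put the threshold at $u=1$. The sentences depart from noise strictly before this.

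## 2. Trunk and phrases

We first reduce an infinite sentence to bounded pieces, using the fringe structure of random trees [9].

Let $C_j$ be the Catalan numbers. For a given tree $\tau$ with $k$ leaves, the expected number of nodes of $\mathcal T$ whose subtree equals $\tau$ is

$$(\ell-k+1)\,C_{\ell-k}/C_{\ell-1}\sim 2\ell\cdot2^{-(2k-1)}. \tag{1}$$

Here $2^{-(2k-1)}$ is the probability of $\tau$ under the critical binary Galton–Watson law. The number $L$ of leaves under that law satisfies $\mathbb P(L>K)=\binom{2K}{K}4^{-K}\le K^{-1/2}$.

Fix $K$. The *trunk* consists of the nodes with more than $K$ leaves below them. The subtrees hanging from the trunk are the *phrases*. By (1), the expected number per leaf of phrases with $k$ leaves has a limit $n_k$. There is one more phrase than there are trunk nodes, so

$$\sum_{k\le K}kn_k=1,\qquad \nu:=\sum_{k\le K}n_k=2\,\mathbb P(L>K)\le2K^{-1/2}.$$

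A *random phrase* has $k$ leaves with probability $n_k/\nu$, a uniform shape $\tau$, and an independent root symbol $a\sim\mu$. Its other symbols and its words are generated by the grammar. Note that $\nu\langle k\rangle=1$. Put $h_M=\sum_a\mu_aH(M_a)$ and $h_O=\sum_a\mu_aH(O_a)$.

**Lemma 1.** *Let $M$ be positive and $O$ arbitrary. The limits of Section 1 exist, and*

$$H_s+A=\log4+h_M+h_O. \tag{2}$$

*With $\Delta_K=2K^{-1/2}(\log4K+h_M)$, the entropies of a random phrase satisfy*

$$0\le H_s-\nu H(o|k,a)\le\Delta_K,\qquad 0\le H_{s|\mathcal T}-\nu H(o|\tau,a)\le\Delta_K,$$
$$A\le\nu H(\tau,\sigma|o,a)+\Delta_K .$$

*Proof.* The law of $\mathcal T$ is invariant under exchanging the two subtrees below any position. So the probability that a given position is the root of a phrase of size $k$ depends only on its depth $j$. Averaged over the $2^j$ positions at that depth, the hidden symbol has law $Q^j(1,\cdot)$, which tends to $\mu$. Only boundedly many nodes have bounded depth. Hence the roots of phrases of each size are asymptotically $\mu$-distributed. The same applies to leaves, branches and trunk nodes. The chain rule now gives $H(\mathcal T,\sigma,o)/\ell\to\log4+h_M+h_O$.

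Let $\Xi$ consist of the trunk, the sizes of the phrases, and the symbols at the trunk nodes and phrase roots. A trunk with $n$ nodes, together with the phrase sizes, has a prefix code of length $(2n+1)\log2+(n+1)\log K$. Each trunk node then contributes the entropy of one row of $M$. Thus $\limsup H(\Xi)/\ell\le\Delta_K$.

Given $\Xi$, the phrases are independent and have uniform shapes. The stated bounds, for both upper and lower limits, follow from

$$H(o|\Xi)\le H(o)\le H(o|\Xi)+H(\Xi),$$

from the same inequalities conditioned on $\mathcal T$, and from $H(\mathcal T,\sigma|o)\le H(\Xi)+H(\mathcal T,\sigma|o,\Xi)$. Letting $K\to\infty$ shows that $H_s$ and $H_{s|\mathcal T}$ exist. Then $A$ exists and (2) holds. ∎

## 3. The free grammar

Each row of the grammar has the form $w_i\propto\exp(\beta\sqrt{2\log n}\,g_i)$, $1\le i\le n$, with independent standard Gaussians $g_i$. For $M$ we have $n=N^2$ and $\beta^2=1/(8x)$. For $O$ we have $n=T$ and $\beta^2=1/(4y)$. Let $w_*$ be the weight of an index drawn from $w$.

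We write $\mathrm{PD}(m,\vartheta)$ for the Poisson–Dirichlet law [10]. Under $\mathrm{PD}(m,0)$, the ranked weights are proportional to $\Gamma_j^{-1/m}$, where the $\Gamma_j$ are the points of a unit Poisson process on $(0,\infty)$. The weight of a sampled index is $\mathrm{Beta}(1-m,m)$. The following facts about the Random Energy Model are derived in Appendix A.

**Lemma 2.** *Fix $\beta>0$ and let $n\to\infty$.*

*(a) The variable $-\log w_*/\log n$ converges in $L^1$ to $(1-\beta^2)_+$. For each $\varepsilon>0$, a deviation larger than $\varepsilon$ has probability at most a negative power of $n$.*

*(b) If $\beta>1$, the ranked weights converge in law in $\ell^1$ to $\mathrm{PD}(1/\beta,0)$. Moreover $\mathbb EH(w)$ is bounded, uniformly in $\beta\ge\beta_0>1$.*

*(c) If $\beta\le1$, then $\mathbb E\sum_iw_i^2\to0$.*

The *free grammar* has infinitely many hidden symbols, arranged in a genealogical tree. Each symbol has an independent copy $W_1\ge W_2\ge\cdots$ of a ranked row of $M$, and an independent copy of a row of $O$. Its $j$th rule has probability $W_j$ and produces two distinct symbols that no other rule produces. No symbol is ever repeated within one derivation.

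A *probe* is a possibly random list of trees with at most $N^{1/20}$ nodes in total. To run it from $a$, generate independent derivations on these trees, all with root symbol $a$. Its *record* consists of:

- the trees, and the pattern of equalities among the hidden symbols;
- the ranked $M$-row and the $O$-row of each symbol that appears;
- the ranks of the rules used, and the words emitted.

**Lemma 3.** *Let $\varphi$ be a function of the record with values in $[0,1]$, possibly depending on $N$. Then w.h.p.*

$$\Big|\sum_a\mu_a\langle\varphi\rangle_a-\mathbb E_{\rm free}\,\varphi\Big|\le3N^{-1/60}.$$

The difficulty is that $\mu$ is correlated with the grammar. We remove it by running many walks from a worst-case start, a device used for sparse random Markov chains in [11].

*Proof.* Fix $a_0$ and let $R=\lceil N^{1/20}\rceil$. An *experiment* starts from $a_0$ and makes $R$ steps. At each step it draws a rule of the current symbol and moves to the left or right child by a fair coin. It then runs the probe from the symbol reached. Given the grammar, the mean of $\varphi$ is $\sum_aQ^R(a_0,a)\langle\varphi\rangle_a$.

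Perform $R$ independent experiments, revealing the grammar only as needed. When a rank is first drawn in a row, its pair of children is uniform among the pairs not yet assigned in that row. At most $V=2R^2$ rules are revealed. Call a newly revealed child a *collision* if its symbol has been seen before. Each child is a collision with conditional probability $O(V/N)$. So two or more collisions occur with probability $O(R^8/N^2)$.

Suppose that at most one collision has occurred before a given experiment. Each revealed rule gives a left and a right edge. These edges form a tree directed away from $a_0$, plus at most one extra edge. A directed walk from $a_0$ is determined by its endpoint and by the number of times it uses the extra edge. Hence there are at most $(2V+1)(R+1)$ such walks of length $R$. The probability that the new walk uses only previously revealed rules is at most $(2V+1)(R+1)2^{-R}$.

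Now consider an experiment that has no collision and whose walk draws a new rule. From that step on it meets only unseen symbols, so its probe runs exactly as in the free grammar. We can therefore couple the $R$ records with $R$ independent free records so that, except with probability $O(R^8/N^2)$, they differ in at most one experiment.

Apply Hoeffding's inequality to the actual records given the grammar, and to the free records. This gives

$$\Big|\sum_aQ^R(a_0,a)\langle\varphi\rangle_a-\mathbb E_{\rm free}\,\varphi\Big|\le3R^{-1/3}$$

except with probability $O(R^8/N^2)$. A union bound makes this hold for all $a_0$, except with probability $O(N^{-3/5})$. Finally average over $a_0\sim\mu$ and use $\mu Q^R=\mu$. ∎

Taking for $\varphi$ a normalized row entropy, we find that w.h.p.

$$|h_M-\mathbb EH(M_1)|\le6N^{-1/60}\log N,\qquad |h_O-\mathbb EH(O_1)|\le3N^{-1/60}\log T. \tag{3}$$

## 4. Large lexicon

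We prove Theorem 1. Choose $\varepsilon>0$ small in terms of $x,y,t$, and then $K=\lfloor N^\gamma\rfloor$ with $\gamma>0$ sufficiently small.

Call a phrase *regular* if its hidden symbols are distinct, its words are distinct, every branching rule it uses has weight in $[N^{-d-\varepsilon},N^{-d+\varepsilon}]$, and every emission it uses has weight in $[N^{-s-\varepsilon},N^{-s+\varepsilon}]$. Write $\mathcal R$ for this event, and $\rho$ for the probability, at fixed grammar, that a random phrase is not regular.

In the free grammar the symbols are distinct, and the words are independent and uniform after averaging over the grammar. So Lemmas 2(a) and 3 give $\rho\le N^{-\delta_1}$ w.h.p., with $\delta_1>0$ independent of $\gamma$ once $\gamma$ is small. Take $\gamma<\delta_1/2$. Then $\Delta_K$, $\nu\log N$ and $\rho K\log N$ are all polynomially small.

### 4.1 Independent words

Suppose $d>\iota$. Then either $d>1$ or $t-s<\min(1,d)$. The argument is of soft-covering type [12].

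Let $\tilde M$ be $M$ with all entries above $N^{-d+\varepsilon}$ replaced by zero. There is a negative power $\zeta$ of $N$ such that w.h.p., for all $b,c$,

$$\sum_a\tilde M_{abc}\le\Lambda,\qquad\sum_{a,c'}\tilde M_{abc'}\le1+\zeta,\qquad\sum_{a,b'}\tilde M_{ab'c}\le1+\zeta, \tag{4}$$

where $\Lambda=(1+\zeta)/N$ if $d>1$ and $\Lambda=N^{-d+2\varepsilon}$ if $d\le1$.

Indeed, the first sum has independent terms bounded by $N^{-d+\varepsilon}$ and has mean at most $1/N$, so Chernoff's bound applies. The other two have mean at most $1$. Given the ranked rows, each row contributes to them a sample without replacement. Its exponential moments are bounded by those of a sample with replacement [13, Theorem 4], so Chernoff's bound applies again. We take $K\le1/\zeta$.

Let $\tilde P_a$ be the sub-probability law of the hidden symbols on $\tau$, generated by $\tilde M$ from the root symbol $a$. For any set $S$ of leaves and any prescribed symbols on $S$,

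$$\tilde P_a(\text{prescribed symbols on }S)\le eN\Lambda^{|S|}. \tag{5}$$

To see this, let $f_v(b)\le1$ be the $\tilde M$-probability of meeting the prescription below $v$ when $\sigma_v=b$. Put $F_v=\sum_bf_v(b)$, which equals $1$ at a leaf of $S$. Let $v',v''$ be the children of $v$. By (4), $F_v\le\Lambda F_{v'}F_{v''}$ if both subtrees meet $S$, and $F_v\le(1+\zeta)F_{v'}$ if only that of $v'$ does. For nonempty $S$ the first case occurs $|S|-1$ times. Since $\Lambda\ge1/N$, (5) follows.

Let $Y$ be a string of $k$ letters from an alphabet of size $n$, determined by the phrase. Put $\tilde p(\cdot)=\mathbb P(Y=\cdot\,,\ \mathcal R\,|\,\tau,a)$ at fixed grammar. For each $\tau,a$ we have $H(Y)\ge\mathbb P(\mathcal R)H(Y|\mathcal R)\ge-\langle1_{\mathcal R}\log\tilde p(Y)\rangle-1$. Averaging and using Jensen's inequality,

$$\langle k\rangle\log n-H(Y|\tau,a)\le1+\rho K\log n+\log\big(1+\langle1_{\mathcal R}\,n^k\tilde p(Y)\rangle\big). \tag{6}$$

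After multiplication by $\nu$, the right side is polynomially small whenever the last average is at most $N^2$.

**Case $d>1$.** Let $Y$ be the hidden symbols at the leaves. By (5), $N^k\tilde p\le e^2N$. Apply (6), and then Lemma 1 to the grammar in which each symbol emits itself. We obtain

$$\lim_{\ell\to\infty}\ell^{-1}H(\sigma_{\rm leaves}|\mathcal T)\ge\log N-N^{-\delta}. \tag{7}$$

So, given the tree, the leaf symbols are within $N^{-\delta}$ per word of uniform in relative entropy. By data processing, the words are equally close to independent words with law $N^{-1}\sum_aO_a$. The cross-entropy per word with respect to this law is at least $H_1$ in the limit. Hence $H_1-H_{s|\mathcal T}\le N^{-\delta}$.

**Case $t-s<\min(1,d)$.** Let $Y=o$. Then

$$T^k\tilde p(o)\le\sum_{\sigma'}\tilde P_a(\sigma')\prod_{i=1}^kTO_{\sigma'_io_i},$$

where $i$ runs over the leaves. Condition on $M$, on the actual regular phrase $(\tau,\sigma,o)$, and on the weights of its emissions. The rows of $O$ remain independent, and within each row the unused entries remain exchangeable. By Maclaurin's inequality, a product of $j$ distinct unused entries of a row has mean at most $(T-1)^{-j}$.

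The words are distinct, so all entries in the product are distinct, and a used entry appears only where $\sigma'_i=\sigma_i$. Put $\Theta=TN^{-s+\varepsilon}$. For small $\varepsilon$ and $\gamma$ we have $K<T$ and $\Theta\Lambda\le1/K$. By (5), the conditional mean of $T^k\tilde p(o)$ is at most

$$e\sum_{\sigma'}\tilde P_a(\sigma')\prod_i\big(1+\Theta1_{\sigma'_i=\sigma_i}\big)\le e^2N\sum_S(\Theta\Lambda)^{|S|}\le e^3N .$$

Both $\mu$ and the event (4) depend only on $M$. Markov's inequality over $O$ therefore gives $\langle1_{\mathcal R}T^k\tilde p(o)\rangle\le N^2$ w.h.p. By (6) and Lemma 1, $\log T-H_{s|\mathcal T}\le N^{-\delta}$.

Since $H_{s|\mathcal T}\le H_s\le H_1\le\log T$, the two cases prove part 1.

### 4.2 Unique parsing

Suppose $d<\iota$, and put $\kappa=\iota-d-4\varepsilon>0$. Let $\mathcal N$ count the regular derivations, of any shape, with the same root symbol and the same words as the actual phrase. We claim that for each fixed root symbol $a$,

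$$\mathbb E\langle1_{\mathcal R}\mathcal N\rangle_a\le2. \tag{8}$$

Condition on the actual phrase and on its regularity. Call a symbol or rule *foreign* if the actual phrase does not use it. The actual phrase uses each row at most once. So the rows remain independent, and the foreign entries of each row remain exchangeable.

A row of $M$ has at most $N^{d+\varepsilon}$ entries of size at least $N^{-d-\varepsilon}$. Hence a foreign branching rule has an admissible weight with probability at most $N^{d-2+2\varepsilon}$. Likewise, a foreign emission has an admissible weight with probability at most $N^{s-t+2\varepsilon}$. A regular competitor has distinct symbols, so for its foreign rules these events are independent.

A competitor is determined by its set of foreign rules, because every other symbol in it must use its unique rule in the actual phrase. Suppose there are $n\ge1$ foreign rules. Replace the foreign symbols in them by placeholders. Each symbol slot then has at most $4K$ values and each word at most $K$, so there are at most $(6K)^{3n}$ patterns.

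Fix a pattern. The nodes that use foreign rules form connected components in the competitor's tree. Consider a component with $j$ branches and $i$ leaves, so that $i\le j+1$. A foreign symbol cannot sit at the root, and both the rule that produces it and the rule that expands it are foreign. So foreign symbols lie only inside components and never at their tops. This component therefore contains at most $i+j-1$ of them, each with at most $N$ values.

The component thus contributes to the expected count a factor $N$ raised to at most

$$j(d-2+2\varepsilon)+i(s-t+2\varepsilon)+i+j-1\ \le\ j(d-1+2\varepsilon)+(j+1)(1-\iota+2\varepsilon)-1.$$

The right side is at most $-\kappa(j+1)\le-\kappa(i+j)/2$. Multiplying over components, the expected number of competitors is at most $\sum_{n\ge1}(6K)^{3n}N^{-\kappa n/2}$. For $\gamma<\kappa/7$ and large $N$ this is at most $1$, which proves (8).

Sum (8) over all $N$ root symbols and apply Markov's inequality. Since $\mu_a\le1$, we get $\langle1_{\mathcal R}\mathcal N\rangle\le N^2$ w.h.p. for the random phrase. To specify its derivation, first say whether it is regular. Then name it among the $\mathcal N$ candidates, or among at most $(4N^2)^K$ derivations. This gives

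$$H(\tau,\sigma|o,a)\le\log2+\log(1+N^2)+\rho K\log(4N^2).$$

By Lemma 1, $A\le N^{-\delta}$. Finally $J=\log4-\lim H(\mathcal T|o)/\ell\ge\log4-A$. This proves part 2.

### 4.3 Entropy rate

By (3) and Lemma 2(a), $h_M/\log N\to d$ and $h_O/\log N\to s$. If $d<\iota$, part 2 and (2) give $H_s/\log N\to s+d$. If $d>\iota$ and $t-s<1$, part 1 gives the limit $t$.

In the remaining case, $d>1$ and $t-s\ge1$. For $a\sim\mu$ and $B\sim O_a$ we have $H_1=h_O+H(\mu)-H(a|B)$. By (7) and subadditivity, $H(\mu)=\log N-o(1)$. Bound $H(a|B)$ by the cross-entropy with the posterior $O_{aB}/\sum_{a'}O_{a'B}$, and average over the other rows with Jensen's inequality. This yields

$$\mathbb EH(a|B)\le\mathbb E\log\Big(1+\frac{N}{TO_{aB}}\Big)=o(\log N),$$

by Lemma 2(a) and $s\le t-1$. Hence $H_s/\log N\to s+1$. In each case the limit is the stated minimum, and Theorem 1 is proved. ∎

*Remark.* In [5] each hidden symbol emits its own word. Parts 1 and 2 hold in that setting with $s=0$, $\iota=1$ and $x_*=1/4$. Part 1 is (7), and in Section 4.2 there are no foreign emissions. So for model P the assumption of unambiguity holds, per word, for $x<1/4$. It fails for $x>1/4$, where $J\to0$ and so $A\ge\log4-o(1)$.

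## 5. Fixed lexicon

### 5.1 The limit

Let $P_k$ be the law of the words generated from the root of the free grammar on a uniform tree with $k$ leaves. It is a random probability vector. The vector $P_1$ is a row of $O$, and independently of it, for $k\ge2$,

$$P_k=\sum_jW_j\sum_{i=1}^{k-1}\frac{C_{i-1}C_{k-i-1}}{C_{k-1}}\;P_i^{(j,1)}\otimes P_{k-i}^{(j,2)}. \tag{9}$$

The families $P^{(j,1)}$ and $P^{(j,2)}$ are independent copies of $(P_i)$, independent of $W$.

Let $m<1$. By Lemma 2(b) and induction, $(P_k)_{k\le K}$ converges in law to the solution of (9) with $W\sim\mathrm{PD}(m,0)$. For that solution define

$$D_k(m)=k\log T-\mathbb EH(P_k),\qquad\Phi_K(m)=\sum_{k\le K}n_kD_k(m).$$

These are continuous in $m$, by the Poisson representation of $W$.

Apply Lemma 3 to probes made of several uniform trees with $k$ leaves, with $\varphi$ the indicator of prescribed words. It shows that $\sum_a\mu_af(P_k(\cdot|a))\to\mathbb Ef(P_k)$ in probability for every monomial $f$. The same then holds for every continuous $f$ on the simplex, including the entropy.

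By (3) and Lemma 2(b), $h_M$ is w.h.p. at most a constant $C$, uniform for $m\le m_0<1$. Lemma 1 gives, w.h.p.,

$$\Phi_K(m)-2K^{-1/2}(\log4K+C)-o(1)\le\log T-H_s\le\Phi_K(m)+o(1).$$

Comparing two values of $K$ shows that $\Phi_K$ converges uniformly on $(0,m_0]$ to a continuous function $\Phi$. It also shows that $\log T-H_s\to\Phi(m)$.

Now let $m=1$. By Lemma 2(c), two free derivations with $k\ge2$ leaves use different rules at the root with probability tending to one. Their words are then independent and uniform. By Lemma 3, $\sum_a\mu_a\sum_oP_k(o|a)^2\to T^{-k}$. Since $k\log T-H(P)\le T^k\sum_oP(o)^2-1$, only $k=1$ contributes to the bound of Lemma 1. Thus $\log T-H_s\le2K^{-1/2}\log T+o(1)$ for every $K$, and $\Phi(1)=0$.

### 5.2 Monotonicity

Let $0<m'<m<1$. We use Pitman's fragmentation theorem [14, Theorem 12]. If each weight $W_j$ of $\mathrm{PD}(m',0)$ is split in independent $\mathrm{PD}(m,-m')$ proportions $(W_{ji})_i$, the ranked result has law $\mathrm{PD}(m,0)$.

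We show by induction on $K$ that $(P_k)_{k\le K}$ at $m$ is smaller in convex order than at $m'$. The case $K=1$ is trivial. Write (9) as $(P_2,\dots,P_K)=\sum_jW_jY_j$. Each $Y_j$ is a bilinear function of two independent copies of $(P_k)_{k<K}$. Replacing these copies one at a time shows that $Y_j$ at $m$ is smaller in convex order than $Y_j$ at $m'$.

Next, $\sum_{j,i}W_jW_{ji}Y_{ji}$ is the conditional mean of $\sum_jW_jY_{j,i_j}$, where the $i_j$ are drawn independently from $(W_{ji})_i$. Jensen's inequality completes the induction. Entropy is concave, so $D_k(m)\le D_k(m')$, and $\Phi$ is nonincreasing.

### 5.3 Upward information flow

Generate a derivation on a uniform tree $\tau$ with $k$ leaves in the limiting free grammar, and put $q=1-m$. The weights $W_v$ of the rules used at the branches are independent $\mathrm{Beta}(q,1-q)$ variables. The leaves carry independent variables $U_v=\log(TO_{\sigma_vo_v})\le\log T$, with mean $I$.

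Define two recursions from the leaves to the root. At a leaf, $Z_v=e^{U_v}$ and $X_v=(U_v)_+$. At a branch,

$$Z_v=W_vZ_{v'}Z_{v''}+1-W_v,\qquad X_v=(X_{v'}+X_{v''}+\log W_v)_+ .$$

The first has the form of the hierarchical pinning recursion [15]. The second is of Derrida–Retaux type [16]. We claim that

$$\mathbb EX_{\rm root}-k\log16\le D_k\le\mathbb E\log Z_{\rm root}. \tag{10}$$

*Upper bound.* By convexity, revealing the tree increases the relative entropy. So $D_k\le\mathbb E\log(T^kP(o|\tau))$. Consider the likelihood ratio, against uniform noise, of the words below $v$ given $\sigma_v$ and $\tau$. Condition on $\tau$, the words, and the weights of the rules used.

The rule actually used at $v$ contributes $W_v$ times the product of the two children's ratios, and these are conditionally independent. Every other rule leads to unexplored symbols, whose ratio has mean one. The conditional mean of the ratio is therefore $Z_v$. Jensen's inequality gives the bound.

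*Lower bound.* Let $S$ be a possibly empty set of nodes of a tree $\tau'$, closed under taking ancestors. Let $P_{\tau',S}$ be the law obtained by applying the grammar at the nodes of $S$, and giving independent uniform words to the leaves outside $S$. There are at most $16^k$ pairs $(\tau',S)$. So $\hat P=16^{-k}\sum P_{\tau',S}$ is a sub-probability, and Gibbs' inequality gives $D_k\ge\mathbb E\log(T^k\hat P(o))$.

Keeping only the actual tree and the actual rules,

$$\log\big(T^k\hat P(o)\big)\ge\max_S\Big[\sum_{\text{leaves in }S}U_v+\sum_{\text{branches in }S}\log W_v\Big]-k\log16 .$$

By induction on the tree, the maximum equals $X_{\rm root}$. This proves (10).

We can now finish Theorem 2. Suppose $q\le1/(T+1)$. If $\mathbb EZ_{v'}$ and $\mathbb EZ_{v''}$ are at most $T$, then $\mathbb EZ_v\le1+q(T^2-1)\le T$. So $D_k\le\log T$ for every $k$, whence $\Phi_K\le\nu\log T$ and $\Phi=0$. Together with continuity and monotonicity, this gives the threshold $m_c\le T/(T+1)$.

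On the other hand, the entropy of the words is at most that of the whole derivation. Hence

$$\Phi(m)\ge I-\log4-\mathbb E[-\log W_v].$$

The last expectation tends to zero as $m\to0$. So $m_c>0$ when $I>\log4$. ∎

### 5.4 Critical point

Near $m=1$ both bounds in (10) reduce to a parking process on the tree [17, 18]. Information arrives at the leaves, travels towards the root, and is partly absorbed at each branch. Here the capacity of a branch is exponentially distributed, and the flux at the root can be computed exactly (Appendix B).

**Lemma 4.** *Let $\mathsf U\ge0$ be a bounded random variable and let $\alpha\ge0$. Put independent copies of $\mathsf U$ at the leaves of a tree. At each branch set $\mathsf X_v=\alpha+(\mathsf X_{v'}+\mathsf X_{v''}-E_v)_+$, with independent standard exponentials $E_v$. Let $\mathsf X^{(k)}$ be the root value on a uniform tree with $k$ leaves. Then*

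$$\lim_{K\to\infty}\sum_{k\le K}n_k\,\mathbb E\mathsf X^{(k)}=\mathcal F(\mathsf U,\alpha):=\max_{0\le\theta\le1}G(\theta)-G(0),$$

*where*

$$G(\theta)=\frac{b(\theta)\big(\mathbb Ee^{-\theta\mathsf U}-b(\theta)\big)}\theta,\qquad b(\theta)=(1-\theta)e^{\theta\alpha},\qquad G(0)=1-\alpha-\mathbb E\mathsf U.$$

The density of $W_v$ is $\pi^{-1}\sin(\pi q)\,z^{q-1}(1-z)^{-q}$. Its last factor is increasing and at least one. With $\omega=\sin(\pi q)/(\pi q)$, it follows that

$$\omega z^q\le\mathbb P(W_v\le z)\le z^q .$$

So $-q\log W_v$ lies stochastically between $E_v+\log\omega$ and $E_v$. Also $\log Z_v\le\log2+(\log Z_{v'}+\log Z_{v''}+\log W_v)_+$.

The recursions are monotone. Multiply (10) by $q\,n_k$, sum over $k$, and let $K\to\infty$. For every $T$ and every $m<1$ we obtain

$$\mathcal F(qU_+,0)-q\log16\ \le\ q\,\Phi(m)\ \le\ \mathcal F(qU_+,\ q\log2-\log\omega). \tag{11}$$

Let $T\to\infty$ at fixed $y$. By Lemma 2(a), $U/\log T\to\min(1,1/(4y))$ in $L^1$. Thus $I\to\infty$, and $U_+/I$ is bounded and tends to $1$ in probability. If $qI\to u$, then $q\to0$ and $\omega\to1$. On both sides of (11), $G$ converges in $C^1[0,1]$ to

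$$G_u(\theta)=\frac{(1-\theta)(e^{-\theta u}-1+\theta)}\theta .$$

This proves $q\Phi\to F(u)$.

Put $\lambda=u^2/2+u-1$, whose positive root is $u_c=\sqrt3-1$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and Taylor expansion, we have

$$G_u(\theta)-G_u(0)\le\lambda\theta-\tfrac12u^2\theta^2,\qquad G_u(\theta)-G_u(0)=\lambda\theta-\tfrac16u^2(u+3)\theta^2+O(\theta^3). \tag{12}$$

If $u>u_c$, then $F(u)>0$, so $\Phi>0$ for large $T$. If $u\le u_c$, then $F(u)=0$.

If $u<u_c$ strictly, then $(G_u(\theta)-G_u(0))/\theta\le\lambda<0$ on $(0,1]$. By $C^1$ convergence, the upper bound in (11) is then exactly zero for large $T$. Since $\Phi$ is monotone, $(1-m_c)I\to u_c$.

Finally, as $u\downarrow u_c$, the first relation in (12) forces the maximizer to tend to zero. We have $\lambda\sim\sqrt3\,(u-u_c)$ and $u_c^2(u_c+3)=2$. The second relation then gives $F(u)\sim\frac34\lambda^2\sim\frac94(u-u_c)^2$. This proves Theorem 3. ∎

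## 6. Conclusion

We have located the transition in the observable sentences of model P, for infinitely long sentences and large $N$. It is governed by a balance between the information that words supply and the information that branches consume.

This transition is distinct from freezing, in both directions. For a polynomial lexicon with $y>1/4$ and $1/8<x<x_*$, the derivation entropy (2) is

$$\log(N^2T)-\frac1{4\tilde\epsilon_d}-\frac1{4\tilde\epsilon_s}+o(\log N).$$

This is the replica-symmetric value of [2], to leading order. Yet the sentences are already parsable. For a fixed lexicon with $x_c<x<1/8$, the rule weights have the Poisson–Dirichlet statistics of broken replica symmetry. Yet the sentences have the entropy rate of uniform noise.

Several questions remain. We have not treated the line $x=x_*$. At finite $T$ we have bounds on $m_c$, but neither its value nor the critical exponent of $\Phi$. For model W, Lemma 1 does not apply as stated, because the unnormalized weights let the leaves bias the trunk. This is the upward dependence discussed in the corrigendum to [2], and controlling it is the natural next step.

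## Appendix A. Proof of Lemma 2

We use two classical results on the Random Energy Model [7, 19]. First, with $Z(\beta)=\sum_i\exp(\beta\sqrt{2\log n}\,g_i)$,

$$\frac{\mathbb E\log Z(\beta)}{\log n}\to f(\beta)=\begin{cases}1+\beta^2,&\beta\le1,\\2\beta,&\beta\ge1.\end{cases}$$

Second, for $\beta>1$ the ranked Gibbs weights converge in law to $\mathrm{PD}(1/\beta,0)$. The limiting weights sum to one, so the convergence holds in $\ell^1$.

(a) By Gaussian concentration, $\log Z(\beta)/\log n$ deviates from $f(\beta)$ by a fixed amount only with polynomially small probability. Since $f$ is differentiable,

$$f((1\pm r)\beta)-(1\pm r)f(\beta)=\mp r(1-\beta^2)_++o(r).$$

The left side is the exponent of $\sum_iw_i^{1\pm r}=Z((1\pm r)\beta)/Z(\beta)^{1\pm r}$, which is the conditional mean of $w_*^{\pm r}$. Markov's inequality, with $r$ small in terms of $\varepsilon$, gives both tail bounds. Uniform integrability follows from $\mathbb P(-\log w_*>\log n+z)\le e^{-z}$.

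(b) It remains to bound the entropy. The entropy decreases with $\beta$, so we may fix $\beta=\beta_0$. Choose $\lambda<1<\kappa$ with $\gamma=\lambda\beta/\kappa>1$.

Let $\bar\Psi$ be the Gaussian tail function. The variables $E_i=-\log\bar\Psi(g_i)$ are standard exponentials, and $-(\log\bar\Psi)'(g)\le g_++1$. Except with polynomially small probability, $(\max_ig_i)_++1\le\kappa\sqrt{2\log n}$. On that event, ranking in decreasing order,

$$w_{(j)}^\lambda\le\big(w_{(j)}/w_{(1)}\big)^\lambda\le e^{-\gamma(E_{(1)}-E_{(j)})}.$$

The gaps $E_{(i)}-E_{(i+1)}$ are independent exponentials of rate $i$. So the right side has mean $\prod_{i<j}i/(i+\gamma)=O(j^{-\gamma})$, which is summable. On this event use $H(w)\le(1-\lambda)^{-1}\log\sum_iw_i^\lambda$. On its complement use $H(w)\le\log n$.

(c) By convexity of $\log Z$, the quantity $\sum_iw_i^2=Z(2\beta)/Z(\beta)^2$ is nondecreasing in $\beta$. For $\beta>1$ its mean tends to $1-1/\beta$. Let $\beta\downarrow1$. ∎

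## Appendix B. Solution of the parking problem

We solve a quadratic equation for a transform, as in [17]. Exponential laws also lead to an exact solution in a related Derrida–Retaux model [20].

Let $\mathsf X$ be the root value on a critical binary Galton–Watson tree, which is almost surely finite. Put $\phi(\theta)=\mathbb Ee^{-\theta\mathsf X}$ and $r=\phi(1)^2$.

At a branch,

$$\mathsf X_v=\mathsf X_{v'}+\mathsf X_{v''}+\alpha-\min(E_v,\mathsf X_{v'}+\mathsf X_{v''}),$$

and $\mathbb E\min(E_v,z)=1-e^{-z}$. Sum this identity over the branches in all the phrases, and use (1). With $(\mathsf X',L')$ and $(\mathsf X'',L'')$ the root values and leaf numbers of two independent Galton–Watson trees,

$$\sum_{k\le K}n_k\,\mathbb E\mathsf X^{(k)}=\mathbb E\mathsf U+\mathbb E\big[(\alpha-1+e^{-\mathsf X'-\mathsf X''})\,1_{L'+L''\le K}\big].$$

As $K\to\infty$ this tends to $r-G(0)$. It remains to show that $r=\max G$.

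For $z\ge0$ and $0<\theta<1$,

$$\mathbb Ee^{-\theta(z-E_v)_+}=\frac{e^{-\theta z}-\theta e^{-z}}{1-\theta}.$$

The root is a leaf or a branch with equal probability. Hence $2\phi=\mathbb Ee^{-\theta\mathsf U}+(\phi^2-\theta r)/b$, which rearranges to

$$\big(\phi(\theta)-b(\theta)\big)^2=\theta\big(r-G(\theta)\big).$$

It follows that $r\ge\max G$.

Suppose the inequality were strict. Then $\phi-b$ would have no zero in $(0,1)$. It is continuous and equals $\phi(1)>0$ at $\theta=1$, so it would be positive throughout $(0,1]$. Therefore

$$\phi(\theta)=b(\theta)+\sqrt{\theta\,(r-G(\theta))}.$$

Since $b(\theta)=1+O(\theta)$ and $r>G(0)$, this exceeds $1$ for small $\theta$. That contradicts $\mathsf X\ge0$. So $r=\max G$, which proves Lemma 4. ∎
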